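# EXACT BINARY FUNCTIONAL SEARCH ON L2 GRAPH: SHARP THRESHOLDS FOR RANDOM DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Search on L2 Graph (SL2G) indexes data by $\ell_2$ distance and then searches greedily by a different matching function. Its existing guarantee is approximate. In this paper, we ask how anisotropic the matching function can be before the search stops being exact. We consider Poisson data in the dense high-dimensional regime, and smooth, strongly concave matching functions with bounded condition number. For a fixed query, we find the exact exponential growth rate of the number of local optima, on both the Delaunay graph and nearest neighbor graphs. Exactness depends on one number, the ratio $\rho$ of the arithmetic to the geometric mean of the eigenvalues of the inverse Hessian at the maximizer. On the Delaunay graph, with high probability, the best item is the only local optimum if $\rho<2$, and there are exponentially many local optima if $\rho>2$. If $\rho>3$, even beam search needs exponentially many expansions from an entry away from the maximizer. On nearest neighbor graphs in dimension $d$, the critical degree for exactness is $(2\rho)^{d/2}$. When the position and orientation of the function are random, no graph built in advance has a smaller critical exponent.

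## 1 INTRODUCTION

Retrieval systems increasingly rank items by learned matching functions instead of distances. The paper *Fast Binary Functional Search on Graph* (FBFS; see also Tan et al., 2020) calls this task Optimal Binary Functional Search (OBFS): given a query $q$, find the data point $x$ that maximizes $f(x,q)$. Its solution, **Search on L2 Graph** (SL2G), ignores $f$ at indexing time. It builds the $\ell_2$ Delaunay graph, or an approximation, and climbs this graph by $f$.

If $f$ is the negative $\ell_2$ distance, greedy search on the Delaunay graph is exact. For other concave functions, FBFS proves that the search keeps moving as long as a sufficiently large ball rolls inside the current level set. This condition fails near the maximizer, where the best item has to be separated from its competitors. The following question therefore remains: **how far from spherical can the level sets be before the L2 graph acquires false local optima?**

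One might expect any fixed anisotropy to be fatal in high dimension, because an ellipsoid and a ball of equal volume can be almost disjoint. On dense random data this expectation is wrong. Let $H$ be proportional to the negative Hessian of $f(\cdot,q)$ at its maximizer, with $\det H=1$, and put $\rho=\operatorname{tr}(H^{-1})/d\ge1$. The Delaunay graph tolerates every $\rho<2$, and the constant 2 is sharp.

Our contributions are listed below. They hold with high probability as $d\to\infty$, for Poisson data and a smooth, strongly concave function with bounded condition number that is independent of the data. Section 3.1 gives the precise model.

- We compute the exponential growth rate of the number of local optima on the Delaunay graph and on the $\lceil R^d\rceil$-nearest neighbor graph. The Delaunay graph behaves as the case $R=2$.
- We prove two sharp thresholds. False local optima disappear when $R^2$ exceeds $2\rho$. When $R^2$ falls below $1+\rho$, every traversal that enters away from the maximizer needs exponentially many expansions.
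- We show that $\ell_2$ is an optimal choice of index. If the position and orientation of the function are random, no graph built in advance removes the false local optima with a smaller degree exponent.

## 2 BACKGROUND OF GUARANTEES FOR SEARCH ON GRAPHS

Sharp analyses of graph based search have concentrated on the case where indexing and searching use the same distance. Laarhoven (2018) derived time–space trade-offs for random data on the sphere. Prokhorenkova & Shekhovtsov (2020) studied the dense regime $\log\log n\ll d\ll\log n$. They showed that greedy search is exact when each point is joined to about $R^d$ near neighbors with $R>\sqrt2$. Lu (2026) obtained sharp degree exponents for uniform spherical data, including a lower bound for all graphs. These are the closest results to ours. The constant $\sqrt2$ is the case $\rho=1$ of our threshold $\sqrt{2\rho}$, and we do not claim that case as new.

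When the two measures differ, the guarantees we know are approximate. Xu et al. (2024) build a graph with a proxy metric of distortion $C$ and search it with the true metric. On arbitrary data of doubling dimension $\mathrm{dim}$ and aspect ratio $\Delta$, they obtain a $(1+\varepsilon)$-approximation with degree $(C/\varepsilon)^{O(\mathrm{dim})}\log\Delta$. Our data model is narrower, but it yields exact answers and matching exponents.

Theorem 2 of FBFS needs a radius $r$ such that no $r$-ball is empty and an $r$-ball rolls inside the level sets. In the units used below, the first condition requires $r\ge1-o(1)$. If $H$ has condition number $\kappa$, the ellipsoid $x^\top Hx=t^2$ has smallest radius of curvature at most $t/\sqrt\kappa$. So that theorem places the output, at best, among the top $\kappa^{d/2+o(d)}$ items.

Finally, Irlbeck et al. (2025) proved that the typical Poisson–Delaunay degree is $(2+o(1))^d$ and that the typical Voronoi cell has outradius $1+o(1)$ in the same units. We borrow their covering argument in Lemma 3. Typical behavior does not suffice here, since one atypical vertex can trap the search.

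## 3 LOCAL OPTIMA ON L2 GRAPH

In this section, we fix the model, count the local optima and derive the thresholds.

### 3.1 DEFINITIONS AND NOTATIONS

Let $\lambda$ be Lebesgue measure on $\mathbb R^d$, normalized so that the open ball $B(x,r)$ has measure $r^d$. The data set $S$ is a Poisson process of intensity $\lambda$. Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one.

Fix a query $q$, and let $z$ maximize $f_q=f(\cdot,q)$ on $\mathbb R^d$. Put $g(x)=f_q(z)-f_q(z+x)$. Except in Theorem 4, we translate so that $z=0$. Thus better points have smaller $g$.

**Definition 1.** *The matching function is **regular** if $g$ is $C^2$ and the following hold with a constant $K\ge1$ independent of $d$.*

(a) *$K^{-1}I\preceq\frac12\nabla^2g\preceq KI$ everywhere, and $H=\frac12\nabla^2g(0)$ has determinant one.*

(b) *With $Q(x)=x^\top Hx$, we have $\sup_{\|x\|\le r}|g(x)-Q(x)|\to0$ for every fixed $r$.*

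The determinant condition only fixes the scale of $f$. Condition (b) is trivial for quadratics, and in general it expresses that the data are dense. Indeed, suppose that in the original units a unit ball holds $n$ points on average, and the Hessian is Lipschitz with a constant independent of $d$. Rescaling gives $|g-Q|=O(n^{-1/d}\|x\|^3)$, so (b) holds when $\log n\gg d$. All matching functions below are regular.

**Definition 2.** *An **L2 graph of reach $R$** is either the Delaunay graph of $S$, with $R=2$, or the directed graph joining each point to its $\lceil R^d\rceil$ nearest neighbors, for a fixed $R>1$. A **local optimum** is a data point with no better out-neighbor.*

Graphs are built on all of $S$, which avoids boundary effects. We count local optima in a window $\Omega=B(z,L)$ holding $n=L^d$ points on average, where $L\to\infty$ and $\log\log n=o(d)$. This is the dense regime of Section 2. By (a), a greedy search started within distance $L/K$ of $z$ never leaves $\Omega$.

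Table 1: Main notations.

| | |
|---|---|
| $x^*$ | The best data point |
| $N$ | The number of local optima in $\Omega$ |
| $\overline{\operatorname{tr}}A$ | $\operatorname{tr}(A)/d$ |
| $\rho$ | $\overline{\operatorname{tr}}H^{-1}$ |
| $D(\tau)$ | $\det(H+\tau I)^{1/d}$ |
| $a(\tau)$ | $D(\tau)-R^2\tau$ |
| $P_\tau(x)$ | $x^\top H^2(H+\tau I)^{-1}x$ |
| $E_\gamma$ | $\{x:Q(x)\le1+\gamma\}$, for $0<\gamma\le1$ |

The letters $c,C$ denote positive constants independent of $d$. We will often use
$$\lambda\{x:x^\top Ax\le b\}=\big(b/\det(A)^{1/d}\big)^{d/2},\qquad \lambda\{P_\tau\le b\}=\big(D(\tau)\,b\big)^{d/2}.\tag{1}$$
By the AM–GM inequality, $D(\tau)\le1+\rho\tau$. Also $D(\tau)\le K+\tau$.

### 3.2 COUNTING LOCAL OPTIMA

**Theorem 1.** *On an L2 graph of reach $R$, we have $N^{2/d}-F\to0$ in probability, where*
$$F=\max_{\tau\ge0}\;D(\tau)\big(D(\tau)-R^2\tau\big)\ \ge1.\tag{2}$$

The formula has a geometric meaning. The better points within reach of $x$ lie in the intersection of a ball with an approximate ellipsoid. This intersection has vanishing volume essentially when $P_\tau(x)<a(\tau)$ for some $\tau$. The traps therefore fill a union of ellipsoids, and the largest of them has volume $F^{d/2}$.

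The Delaunay graph raises a further difficulty. An unusually close neighbor of $x$ can remove many short edges at once, and exponentially many vertices near $z$ have such a neighbor. We show that the additional traps created in this way are, in expectation, exponentially fewer than $F^{d/2}$. The proof is in Appendix B.

### 3.3 EXACT OBFS ON L2 GRAPH

The function maximized in (2) has value 1 and derivative $2\rho-R^2$ at zero. This derivative decides whether false local optima exist at all.

**Theorem 2.** *Fix $\eta>0$ and an L2 graph of reach $R$. There is $c>0$ such that the following hold.*

(i) *If $2\rho\le R^2-\eta$, then w.h.p. $x^*$ is the only local optimum in $\Omega$, and the $\lfloor e^{cd}\rfloor$ best data points are pairwise adjacent.*

(ii) *If $2\rho\ge R^2+\eta$, then w.h.p. $N\ge e^{cd}$.*

In case (i), SL2G returns $x^*$ from every entry in $B(z,L/K)$. Its last neighbor list also gives the exact top-$k$ answer for every $k\le e^{cd}$. The proof is in Appendix C.

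**Corollary 1.** *For $\kappa>1$, put $t=(\ln\kappa)/(\kappa-1)$ and $\sigma(\kappa)=e^{t-1}/t$. Let $\kappa^*\approx11.55$ solve $\sigma(\kappa^*)=2$. If the condition number of $H$ is at most a fixed $\kappa<\kappa^*$, then Theorem 2(i) applies to the Delaunay graph. For each $\kappa>\kappa^*$, Theorem 2(ii) applies to it for some quadratic function with condition number $\kappa$.*

*Proof.* The increasing function $\sigma$ is the ratio of Specht (1960), whose bound we recall. On $[1,\kappa]$ we have $\ln y\ge t(y-1)$, with equality at the endpoints. For numbers in this interval with arithmetic mean $m$, the ratio of arithmetic to geometric mean is thus at most $me^{-t(m-1)}\le\sigma(\kappa)$. Equality is approached by using only the endpoints, in proportions that give $m\to1/t$. Apply this to the rescaled eigenvalues of $H^{-1}$. □

### 3.4 OTHER SEARCHES AND OTHER GRAPHS

When local optima appear, one can change the search or change the graph. We first consider the search.

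**Definition 3.** *A **traversal** is a possibly randomized algorithm that knows $f_q$ and is given all data points outside $E_1$. It learns other points only by **expanding** a known point of $\Omega$, which reveals the coordinates of that point's out-neighbors.*

This covers greedy search, beam search and restarts within $\Omega$, with entries chosen from the data outside $E_1$.

**Theorem 3.** *Fix $\eta>0$ and an L2 graph of reach $R$.*

(i) *If $1+\rho\le R^2-\eta$, then w.h.p. the $\ell_2$ nearest neighbor of $z$ either equals $x^*$ or has an edge to it.*

(ii) *If $1+\rho\ge R^2+\eta$, there is $c>0$ such that every traversal with at most $e^{cd}$ expansions discovers $x^*$ with probability $o(1)$.*

Part (i) repairs SL2G on the Delaunay graph for $2<\rho<3$. First compute the continuous maximizer $z$. Then walk to its nearest neighbor by $\ell_2$ distance, which is always exact on this graph. Finally, rank that point and its neighbors by $f$.

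Next, we allow an arbitrary graph.

**Theorem 4.** *Let $g$ satisfy Definition 1, and let $G$ be any directed graph on $S$ with out-degrees at most $R^d$, for a fixed $R>1$. Let the matching function be $-g(U^\top(x-z))$. Here $U$ is a uniformly random orthogonal matrix, $z$ is uniform in $B(0,L)$, and $U$, $z$ and $(S,G)$ are independent. If $2\rho\ge R^2+\eta$ for a fixed $\eta>0$, then for some $c>0$, w.h.p. each of the $\lfloor e^{cd}\rfloor$ best data points is a local optimum.*

By Theorems 2 and 4, the critical degree over all graphs is $(2\rho)^{d/2}$ up to $e^{o(d)}$ factors, and the $\ell_2$ nearest neighbor graph attains it. If the orientation were known at indexing time, a linear change of variables would reduce the problem to $\rho=1$. Not knowing it therefore multiplies the critical degree by $\rho^{d/2}$. Theorems 3 and 4 are proved in Appendix D.

## 4 EXAMPLES

In this section, we evaluate the formulas on three kinds of spectra.

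**Example 1.** *If $H=I$ and $1<R<\sqrt2$, then $F=R^4/(4(R^2-1))$. If $H=I$ and $R\ge\sqrt2$, then $F=1$.*

**Example 2.** *Let half of the eigenvalues of $H$ be $\sqrt\kappa$ and half be $1/\sqrt\kappa$. Then $\rho=(\sqrt\kappa+1/\sqrt\kappa)/2$. The two Delaunay thresholds are $\kappa=7+4\sqrt3\approx13.9$ and $\kappa=17+12\sqrt2\approx34.0$.*

**Example 3.** *If one tenth of the directions have 100 times the curvature of the others, then $\rho\approx1.43$, and SL2G on the Delaunay graph is exact w.h.p. If they instead have 1/100 of the curvature, then $\rho\approx6.88$, and every traversal needs exponentially many expansions.*

The two functions in Example 3 have the same condition number. A minority of flat directions harms SL2G much more than a minority of steep ones.

## 5 CONCLUSION

For regular matching functions on dense Poisson data, the spectrum of one Hessian determines the growth rate of the number of local optima on the L2 graph. The ratio $\rho$ determines when SL2G is exact from every entry, and the $\ell_2$ nearest neighbor graph has the optimal degree exponent for functions of random position and orientation. The results are asymptotic and hold per query. They do not cover non-concave networks or the edge pruning of HNSW. We also leave open how often plain greedy search succeeds from a typical entry when $1+\rho<R^2<2\rho$.

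## REFERENCES

FBFS. *Fast Binary Functional Search on Graph.* Manuscript.

K. R. Gabriel and R. R. Sokal. A new statistical approach to geographic variation analysis. *Systematic Zoology*, 1969.

M. Irlbeck, Z. Kabluchko and T. Müller. On the shape of the typical Poisson–Voronoi cell in high dimensions. arXiv:2506.02607, 2025.

W. Kahan. Circumscribing an ellipsoid about the intersection of two ellipsoids. *Canadian Mathematical Bulletin*, 1968.

T. Laarhoven. Graph-based time-space trade-offs for approximate near neighbors. *SoCG*, 2018.

G. Last and M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.

M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

K. Lu. Sharp limits of graph-based nearest neighbor search on the sphere. arXiv:2611.07603, 2026.

L. Prokhorenkova and A. Shekhovtsov. Graph-based nearest neighbor search: From practice to theory. *ICML*, 2020.

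W. Specht. Zur Theorie der elementaren Mittel. *Mathematische Zeitschrift*, 1960.

S. Tan, Z. Zhou, Z. Xu and P. Li. Fast item ranking under neural network based measures. *WSDM*, 2020.

H. Xu, S. Silwal and P. Indyk. A bi-metric framework for fast similarity search. arXiv:2406.02891, 2024.

## A BASIC ESTIMATES

Call a probability **negligible** if it is at most $\exp(-e^{cd})$ for large $d$. A negligible probability multiplied by $n$ tends to zero.

We use the Mecke formula (Last & Penrose, 2017): the expected number of points of $S$ with a given property is the $\lambda$-integral of the probability that $x$ has that property in $S\cup\{x\}$. The analogous formula holds for pairs. Statements about a fixed vertex $x$ refer to $S\cup\{x\}$.

Let $B_{xy}$ be the open ball with diameter $xy$. If it contains no data, then $x$ and $y$ are Delaunay neighbors (Gabriel & Sokal, 1969). We also use Lemma 1 of FBFS.

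**Lemma 1** (FBFS)**.** *If a data point $x$ lies on the boundary of an open ball that contains data, then $x$ has a Delaunay neighbor in that ball.*

**Lemma 2.** *Let $V$ be uniform on $\Gamma^{1/2}B(0,1)$ with $\Gamma\succ0$, and let $\|\Gamma\|,\|A\|,\|w\|\le b$. Except with probability $Ce^{-cd}$,*
$$|V^\top AV-\overline{\operatorname{tr}}(A\Gamma)|\le\varepsilon\quad\text{and}\quad|\langle w,V\rangle|\le\varepsilon.$$
*The constants depend only on $b$ and $\varepsilon$.*

*Proof.* Write $V=r\Gamma^{1/2}\theta$ with $\theta$ uniform on the unit sphere, so that $\mathbb P(r<1-\varepsilon')=(1-\varepsilon')^d$. At $r=1$, the two forms are Lipschitz in $\theta$, with constants depending only on $b$ and with means $\overline{\operatorname{tr}}(A\Gamma)$ and 0. By Lévy's inequality (Ledoux, 2001), a 1-Lipschitz function on the sphere deviates from its mean by more than $t$ with probability at most $2e^{-cdt^2}$. □

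**Lemma 3.** *Fix $\varepsilon\in(0,1)$ and a vertex $x$. Except with negligible probability, the out-neighbors of $x$ lie in $B(x,R+\varepsilon)$ and are unchanged when all data outside this ball are deleted. In the nearest neighbor graph, they also include all other data in $B(x,R-\varepsilon)$.*

*Proof.* For the nearest neighbor graph, compare $\lceil R^d\rceil$ with Poisson variables of means $(R\pm\varepsilon)^d$ by the Chernoff bound.

For the Delaunay graph, put $b=1+\varepsilon/3$ and take an $(\varepsilon/6)$-net of $\partial B(x,b)$ with $e^{O(d)}$ points. If the Voronoi cell of $x$ meets this sphere, some net point is the center of an empty ball of radius $1+\varepsilon/6$. This has negligible probability. Otherwise the cell lies in $B(x,b)$, by convexity. The bisector of $x$ and a point outside $B(x,2+\varepsilon)$ misses the closure of $B(x,b)$. Such points therefore affect neither the cell nor the neighbors. □

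**Lemma 4.** (i) *For each fixed $\gamma$, there is $c>0$ such that w.h.p. the $\lfloor e^{cd}\rfloor$ best points lie in $E_\gamma$.*

(ii) *Let $A\in\{H,I\}$ and $E'_\gamma=\{x:x^\top Ax\le1+\gamma\}$. Suppose $\rho+\overline{\operatorname{tr}}A^{-1}\le R^2-\eta$. For all small fixed $\gamma$, w.h.p. every data point in $E'_\gamma$ has an edge to every other data point in $E_\gamma$.*

*Proof.* (i) For large $d$, condition (b) gives $g\le1+2\gamma/3$ on $E_{\gamma/2}$ and $g>1+2\gamma/3$ on $\partial E_\gamma$. By convexity, the latter also holds outside $E_\gamma$. W.h.p., $E_{\gamma/2}$ contains at least $\frac12(1+\gamma/2)^{d/2}$ points.

(ii) Let $V,V'$ be independent and uniform on $E_\gamma,E'_\gamma$. Apply Lemma 2, conditioning on $V'$ for the cross term. It gives
$$\mathbb P\Big(\big|\|V-V'\|^2-(1+\gamma)(\rho+\overline{\operatorname{tr}}A^{-1})\big|>\eta/4\Big)\le Ce^{-cd},\tag{3}$$
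with constants depending only on $K$ and $\eta$. If $\gamma R^2\le\eta/4$, then $\|V-V'\|^2\le R^2-\eta/2$ outside this event.

For a fixed pair $x,y$, the edge is missing with probability at most $(\|x-y\|/R)^d$. For the Delaunay graph, this quantity is $\lambda(B_{xy})$. For the nearest neighbor graph, it is Markov's bound for $B(x,\|x-y\|)$ to hold $\lceil R^d\rceil$ points of $S$. The expected number of missing edges is thus at most $(1+\gamma)^dCe^{-cd}$, with $c$ independent of $\gamma$. This tends to zero for small $\gamma$. □

## B PROOF FOR THEOREM 1

Put $T=(4K+4)/(R^2-1)$. Since $a(\tau)\le K-(R^2-1)\tau$, the maximum in (2) is attained in $[0,T]$.

### B.1 THE LOWER BOUND

Fix $\varepsilon>0$. By Lemma 4(i), w.h.p. $x^*\in\Omega$ and so $N\ge1$. We may therefore assume $F>1+\varepsilon$. Let $\tau$ attain (2), write $D=D(\tau)\in[1,K+T]$, and set
$$\Lambda=\{P_\tau\le a(\tau)-\varepsilon/(2D)\}.$$
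This ellipsoid lies in a ball of fixed radius, and $\lambda(\Lambda)=(F-\varepsilon/2)^{d/2}\to\infty$.

We enclose the intersection of a ball and an ellipsoid by adding their defining inequalities, a classical device (Kahan, 1968). With $m=\tau(H+\tau I)^{-1}x$, completing the square gives
$$Q(y)+\tau\|y-x\|^2=Q(x)-P_\tau(x)+(y-m)^\top(H+\tau I)(y-m).\tag{4}$$
Let $x\in\Lambda$, and let $y\in B(x,R+\varepsilon')$ be better than $x$. By (b), $Q(y)\le Q(x)+o(1)$. For small fixed $\varepsilon'$ and large $d$, identity (4) implies
$$(y-m)^\top(H+\tau I)(y-m)\le D-\varepsilon/(4D).$$
By (1), these points $y$ have measure at most $(1-\varepsilon/(4D^2))^{d/2}=o(1)$. Together with Lemma 3, this shows that $x$ is a local optimum with probability $1-o(1)$, uniformly on $\Lambda$.

Hence the expected number of points of $S\cap\Lambda$ that are not local optima is $o(\lambda(\Lambda))$. Markov's inequality and concentration of the Poisson count give $N\ge\lambda(\Lambda)/2$ w.h.p.

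### B.2 POINTS WITHOUT AN IMPROVING MOVE

Put $C_1=K+2+3T$ and $C_2=(2K+T)C_1$. Fix $\delta>0$ with $\delta\le\min\{1,(R^2-1)/6,0.04/C_2\}$. Let
$$\mathcal C=\{\Gamma:0\preceq\Gamma\preceq2K^2I,\ \det(\Gamma)^{1/d}\ge1+\delta\}.$$
This set is compact and convex. For $0<s\le\infty$, an **$s$-move** at $x$ is a pair $(u,\Gamma)\in\mathbb R^d\times\mathcal C$ such that
$$\|u\|\le s,\qquad\|u\|^2+\overline{\operatorname{tr}}\Gamma\le R^2-2\delta,\qquad Q(x+u)+\overline{\operatorname{tr}}(H\Gamma)\le Q(x)-2\delta.\tag{5}$$
It describes an ellipsoid centered at $x+u$, most of whose points are better than $x$ and within its reach. Let $Z_s$ be the set of points with no $s$-move. Since $\overline{\operatorname{tr}}\Gamma>1$ on $\mathcal C$, we have $Z_s=Z_\infty$ for $s\ge\sqrt{R^2-1}$.

**Lemma 5.** *If $x\in Z_s$, there are $\tau\in[0,T]$ and $\nu\in[0,(2K+2)/s^2]$ with*
$$P_{\tau+\nu}(x)\le a(\tau)-\nu s^2+C_1\delta.\tag{6}$$
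*For $s=\infty$, the terms in $\nu$ are omitted.*

*Proof.* Minimize $Q(x+u)+\overline{\operatorname{tr}}(H\Gamma)$ over $\mathbb R^d\times\mathcal C$, subject to $\|u\|^2\le s^2$ and the second constraint in (5). The minimum is attained and exceeds $Q(x)-2\delta$. The problem is convex and $(0,(1+\delta)I)$ satisfies both constraints strictly. So strong duality holds, with multipliers $\nu,\tau\ge0$ for the two constraints.

By (4), the minimum of $Q(x+u)+(\tau+\nu)\|u\|^2$ is $Q(x)-P_{\tau+\nu}(x)$. By AM–GM, the minimum of $\overline{\operatorname{tr}}((H+\tau I)\Gamma)$ over $\mathcal C$ is $(1+\delta)D(\tau)$. It is attained at $(1+\delta)D(\tau)(H+\tau I)^{-1}\in\mathcal C$. Therefore
$$Q(x)-P_{\tau+\nu}(x)+(1+\delta)D(\tau)-\tau(R^2-2\delta)-\nu s^2>Q(x)-2\delta.$$
Rearranging and using $D(\tau)\le K+\tau$, we get
$$P_{\tau+\nu}(x)+\nu s^2<a(\tau)+\delta(K+2+3\tau)\le2K+2-(R^2-1)\tau/2.$$
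The left side is nonnegative. This gives the ranges of $\tau$ and $\nu$, and then (6). □

To measure $Z_s$, we use the following bound. For any family of pairs $(t,b)$ with $0\le t\le T'$ and $b\ge0$,
$$\lambda\Big(\bigcup\{P_t\le b\}\Big)\le Cd\,\sup\big(D(t)\,b\big)^{d/2},\tag{7}$$
where $C$ depends only on $K$ and $T'$. To see this, round $t$ up to a multiple $t'$ of $1/d$. Then $P_{t'}\le P_t$ and $D(t')\le(1+K/d)D(t)$. Ellipsoids with the same $t'$ are nested, so (7) follows from (1).

**Lemma 6.** *We have $\lambda(Z_\infty)\le Cd\,(F+C_2\delta)^{d/2}$. If $R=2$ and $s\in(0,\sqrt3]$ is fixed, then*
$$\lambda(Z_s)\le Cd\,\big(1.8\sqrt F/s\big)^d.$$

*Proof.* The first claim follows from (6) and (7). For the second, put $p=s^2/4\le3/4$ and $\zeta=\nu s^2$. We claim that for all $\tau,\nu\ge0$,
$$p\,D(\tau+\nu)\big(a(\tau)-\zeta\big)\le\tfrac{49}{64}F.\tag{8}$$
We may assume $\zeta<a(\tau)$. Let $\tau_*$ maximize $a$ on $[\tau,\infty)$, and write $a_*=a(\tau_*)$ and $D_*=D(\tau_*)$. Then $\zeta<a_*\le D_*$ and $D_*a_*\le F$. Moreover,
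$$D(\tau+\nu)=a(\tau+\nu)+4\tau+4\nu\le D_*+4\nu.$$
With $\omega=\zeta/a_*$, the left side of (8) is thus at most
$$(pD_*+\zeta)(a_*-\zeta)\le D_*a_*(p+\omega)(1-\omega)\le F\Big(\frac{1+p}2\Big)^2.$$
This proves (8).

In the ranges of Lemma 5, $pD(\tau+\nu)\le2K+T$. Hence
$$D(\tau+\nu)\big(a(\tau)-\zeta+C_1\delta\big)\le\frac{\frac{49}{64}F+C_2\delta}{p}\le\frac{0.81F}{p}=\Big(\frac{1.8\sqrt F}{s}\Big)^2.$$
Now apply (7). □

### B.3 FROM MOVES TO EDGES

**Lemma 7.** *Fix $r_0$ and a finite $s>0$. Uniformly over $x\notin Z_s$ with $\|x\|\le r_0$, the probability that $x$ is a local optimum is negligible in the nearest neighbor graph. In the Delaunay graph, it is at most $(0.51s)^d$ plus a negligible term.*

*Proof.* Take an $s$-move $(u,\Gamma)$ and let
$$W=\{y\in x+u+\Gamma^{1/2}B(0,1):\ \|y-x\|^2\le R^2-\delta,\ Q(y)\le Q(x)-\delta\}.$$
By (5) and Lemma 2, $W$ fills at least half of this ellipsoid for large $d$. So $\lambda(W)\ge\frac12(1+\delta)^{d/2}$, and $W$ contains no data with negligible probability. By (b), all points of $W$ are better than $x$. Lemma 3 now settles the nearest neighbor graph.

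For the Delaunay graph, let $B^*=B(x+u/2,\,0.51s)$. The probability that $S$ meets $B^*$ is at most $(0.51s)^d$. We show that points outside $B^*$ are very unlikely to cut $x$ off from $W$.

Let $Y=x+u+V$ be uniform on $W$, and define $\varphi(v)=\mathbb P(v\in B_{xY})$. For large $d$,
$$\int\varphi\,d\lambda=\mathbb E\big(\|Y-x\|/2\big)^d\le(1-\delta/4)^{d/2}\le1/8.$$
A point $x+w$ lies in $B_{xY}$ exactly when $\|w\|^2<\langle w,u+V\rangle$, and this forces $\|w\|\le2$. If also $x+w\notin B^*$, it forces
$$\langle w,V\rangle>\|w-u/2\|^2-\|u\|^2/4\ge s^2/100.$$
The density of $V$ is at most twice the uniform density on $\Gamma^{1/2}B(0,1)$. Lemma 2 therefore gives $\varphi\le\beta:=Ce^{-cd}$ outside $B^*$.

Let $S'=S\setminus(W\cup B^*)$ and $\Phi=\sum_{v\in S'}\varphi(v)$. Since $e^t-1\le2t$ on $[0,1]$, the exponential formula for Poisson processes gives
$$\mathbb E\,e^{\Phi/\beta}\le\exp\Big(\frac2\beta\int\varphi\,d\lambda\Big)\le e^{1/(4\beta)}.$$
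Hence $\mathbb P(\Phi\ge1/2)\le e^{-1/(4\beta)}$, which is negligible.

If $\Phi<1/2$, the set $W'=\{y\in W:B_{xy}\cap S'=\emptyset\}$ has measure at least $\lambda(W)/2$. This set is independent of $S\cap W$, so it contains a data point $y$ except with negligible probability. Suppose also that $S$ misses $B^*$. Then all data in $B_{xy}$ belong to $W$. If there are none, $y$ is a neighbor of $x$. Otherwise Lemma 1 gives a neighbor in $W$. In both cases $x$ has a better neighbor. □

**Proposition 1.** *The expected number of local optima in $\Omega\setminus Z_\infty$ is $o(F^{d/2})$.*

*Proof.* For distant points we use the tangent ball argument of FBFS. By (a), $\|\nabla g(x)\|\ge2\|x\|/K$, and every point of
$$B'=\{y:\langle\nabla g(x),y-x\rangle+K\|y-x\|^2<0\}$$
is better than $x$. This set is an open ball with $x$ on its boundary.

Fix $1<b<r<R$ and let $\theta=-\nabla g(x)/\|\nabla g(x)\|$. Consider the half-ball
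$$\{x+(r-b)\theta+v:\ \|v\|<b,\ \langle v,\theta\rangle\ge0\}.$$
It has measure $b^d/2$ and lies in $B(x,r)$. It also lies in $B'$ when $\|x\|>r_0:=K^2r^2/(2(r-b))$. By Lemma 1 or Lemma 3, such an $x$ is a local optimum with negligible probability. All such points of $\Omega$ contribute $o(1)$ to the expectation.

For the nearest neighbor graph, the points with $\|x\|\le r_0$ also contribute $o(1)$, by Lemma 7 with $s=R$.

For the Delaunay graph, put $s_j=\sqrt3\,(0.95)^j$, and fix $J$ with $0.51s_Jr_0\le1/2$. Recall that $Z_{s_0}=Z_\infty$. A point outside $Z_\infty$ either lies in $Z_{s_{j+1}}\setminus Z_{s_j}$ for some $j<J$, or lies outside $Z_{s_J}$. By Lemmas 6 and 7, the points with $\|x\|\le r_0$ contribute at most
$$\sum_{j<J}Cd\,\Big(\frac{1.8\sqrt F}{s_{j+1}}\Big)^d(0.51s_j)^d+(0.51s_Jr_0)^d+o(1)\le Cd\,(0.97)^dF^{d/2}+o(1).$$
Since $F\ge1$, this is $o(F^{d/2})$. □

Lemma 6 and Proposition 1 give $\mathbb EN\le Cd\,(F+C_2\delta)^{d/2}$. As $\delta$ can be arbitrarily small and $F$ is bounded, Markov's inequality proves the upper bound in Theorem 1. □

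## C PROOF FOR THEOREM 2

(i) We may assume $\eta\le1$. If $\tau\in[0,T]$ and $a(\tau)+C_1\delta\ge0$, then $D(\tau)\le1+\rho\tau$ gives
$$D(\tau)\big(a(\tau)+C_1\delta\big)\le(1+\rho\tau)\big(1-(R^2-\rho)\tau+C_1\delta\big)\le1-\eta\tau+C_1\delta(1+KT).\tag{9}$$
The same calculation with $\delta=0$ shows that $F=1$. By Proposition 1, for each admissible $\delta$, w.h.p. all local optima in $\Omega$ lie in $Z_\infty$.

Choose $\gamma$ as in Lemma 4(ii) with $A=H$, and put $\tau_0=\gamma/(3K)$. Take $\delta$ so small that $C_1\delta\le\gamma/3$ and $C_1\delta(1+KT)\le\eta\tau_0/2$. By Lemma 5, $Z_\infty$ is covered by the ellipsoids $\{P_\tau\le a(\tau)+C_1\delta\}$ with $\tau\in[0,T]$.

By (7) and (9), the union of those with $\tau\ge\tau_0$ has measure $o(1)$, so w.h.p. it contains no data. On those with $\tau<\tau_0$, we use $a(\tau)\le1$ to get
$$Q\le(1+K\tau_0)P_\tau\le(1+\gamma/3)^2\le1+\gamma.$$
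Thus w.h.p. all local optima in $\Omega$ lie in $E_\gamma$. By Lemma 4, the data in $E_\gamma$ are pairwise adjacent and include the $\lfloor e^{cd}\rfloor$ best points. Scores are almost surely distinct, since $g$ is strictly convex. Hence only $x^*$ is a local optimum.

(ii) The function $D(\tau)a(\tau)$ has value 1 and derivative $2\rho-R^2\ge\eta$ at zero. Its second derivative on $[0,1]$ is bounded in terms of $K$ and $R$, because $D'=D\,\overline{\operatorname{tr}}(H+\tau I)^{-1}$. So $F\ge1+c$ for some $c>0$, and Theorem 1 applies. □

## D PROOFS FOR THEOREMS 3 AND 4

*Proof of Theorem 3.* (i) For every fixed $\gamma$, w.h.p. the nearest neighbor of $z$ has squared norm at most $1+\gamma$. Apply Lemma 4 with $A=I$.

(ii) Fix $\varepsilon\in(0,1)$ so small that $\rho+(1-\varepsilon)^2\ge(R+\varepsilon)^2+\eta/2$. Let $V$ be uniform on $E_\gamma$ and let $\|y\|\ge1-\varepsilon$. The ball $B(y,R+\varepsilon)$ misses $E_\gamma$ unless $\|y\|\le R+1+\sqrt{2K}$. In that range, Lemma 2 shows that $\|V-y\|^2$ is within $\eta/4$ of $(1+\gamma)\rho+\|y\|^2$, except with probability $Ce^{-c_0d}$. Here $c_0$ is independent of $\gamma$. For small fixed $\gamma$, it follows that
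$$\lambda\big(E_\gamma\cap B(y,R+\varepsilon)\big)\le(1+\gamma)^{d/2}Ce^{-c_0d}\le Ce^{-c_0d/2}.\tag{10}$$

Split $S$ into the independent processes $S_0=S\setminus E_\gamma$ and $S_1=S\cap E_\gamma$. Simulate the traversal using only $S_0$: answer an expansion of $y$ by its neighbors in the graph built on $S_0\cap B(y,R+\varepsilon)$. Stop after at most $e^{c_0d/4}$ expansions. The expanded points $y_1,\dots,y_k$ are independent of $S_1$.

W.h.p., $S_0$ misses $B(0,1-\varepsilon)$. By (10) and a union bound, w.h.p. $S_1$ then misses every ball $B(y_i,R+\varepsilon)$. Also, w.h.p. the conclusion of Lemma 3 holds at every data point of $\Omega$. On these events, induction shows that the true run equals the simulation, so it discovers no point of $S_1$. But $x^*\in S_1$ w.h.p., by Lemma 4(i). □

*Proof of Theorem 4.* We show that for small fixed $\gamma$, w.h.p. $G$ has no edge between distinct points of $z+UE_\gamma$. By Lemma 4(i), there is then no edge among the $\lfloor e^{cd}\rfloor$ best points, so each of them is a local optimum.

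Put $r^2=R^2+\eta/2$. Estimate (3) with $A=H$ holds for every value of $\rho$. It shows that the expected number of data pairs in $z+UE_\gamma$ at distance at most $r$ is at most $(1+\gamma)^dCe^{-cd}$. This tends to zero for small $\gamma$, so only longer edges remain.

Define
$$\psi(w)=\mathbb E_U\,\lambda\big(UE_\gamma\cap(UE_\gamma+w)\big).$$
This function is radial. It is nonincreasing along rays, because a linear map turns each intersection into the overlap of two equal balls. Its integral is $\lambda(E_\gamma)^2=(1+\gamma)^d$. Consequently $\psi(w)\le(1+\gamma)^dr^{-d}$ for $\|w\|\ge r$.

Condition on $(S,G)$. Both ends of an edge $(x,y)$ lie in $z+UE_\gamma$ with probability at most $\psi(x-y)/L^d$. This probability is zero unless $\|x\|\le L+\sqrt{2K}$. Summing over edges, the expected number of edges longer than $r$ inside $z+UE_\gamma$ is at most
$$\Big(\big(1+\sqrt{2K}/L\big)(1+\gamma)\,R/r\Big)^d.$$
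Since $L\to\infty$ and $R<r$, this tends to zero for small $\gamma$. □
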